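\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\loss}{loss}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Factoring Banach space valued maps through sorting based embeddings: the worst-case loss is polylogarithmic}
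\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a group of order $M$ act orthogonally on a finite-dimensional space, and let $\gamma$ be a sorting based embedding with lower Lipschitz constant $c>0$. Balan, Tsoukanis and Wellershoff showed that every invariant Lipschitz map $f$ into a Hilbert space can be written as $g \circ \gamma$ with $\Lip(g) \leq \Lip(f)/c$. We prove that this fails for maps into $\ell_p$, $2<p<\infty$, even if a constant factor is allowed: for suitable abelian groups, embeddings and maps, a positive power of $\log M$ is lost.

Conversely, a factor $O(\sqrt{\log M})$ suffices for every finite group, every bi-Lipschitz invariant embedding and every Banach space, whatever the dimensions. The exponents in the two bounds do not match.
\end{abstract}

\section{Introduction}

A common way of building a symmetry into a learning model is to fix an invariant feature map $\gamma : V \to \bbR^D$ and to train only a readout $g$ on top of it. If the function to be learned is $f$, then the readout has to satisfy $f = g \circ \gamma$, and its Lipschitz constant governs how errors in the features propagate. One would therefore like a regular $f$ to admit an equally regular $g$.

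Throughout, $G$ is a finite group acting orthogonally on a real inner product space $V$ of dimension $d < \infty$, and $\dist(v,w) := \min_{\sigma \in G} \norm{v - \sigma w}$. An invariant map $\gamma : V \to \bbR^D$ is \emph{bi-Lipschitz} if it is Lipschitz and there is a $c > 0$ with
\begin{equation}\label{eq:lower}
    c \dist(v,w) \leq \norm{\gamma(v) - \gamma(w)}_2, \qquad v,w \in V.
\end{equation}
We always take $c$ to be the largest such constant. For a non-constant invariant Lipschitz map $f$ from $V$ to a Banach space $Z$, we set
\begin{equation*}
    \loss(\gamma,f) := \frac{c}{\Lip(f)} \cdot \inf \lbrace \Lip(g) \mid g : \bbR^D \to Z, \ f = g \circ \gamma \rbrace.
\end{equation*}
On the range of $\gamma$, the readout is determined by $f$ and has Lipschitz constant at most $\Lip(f)/c$. A loss greater than one is thus the price of defining it on the rest of $\bbR^D$. This paper asks how large that price can be.

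\subsection{Sorting-based embeddings}

Given windows $\Phi = (\phi_i)_{i=1}^N$ in $V$, let $\beta_\Phi(v) \in \bbR^{\abs{G} \times N}$ be the matrix whose $i$-th column lists the numbers $\langle v, \sigma \phi_i \rangle$, $\sigma \in G$, in decreasing order. A \emph{sorting based embedding} is a map $\gamma = \alpha \circ \beta_\Phi$ with $\alpha : \bbR^{\abs{G} \times N} \to \bbR^D$ linear. The construction originates in \cite{BHS}; it includes the max filter banks of \cite{CIMP}, the permutation invariant maps of \cite{DG} and the coorbit embeddings of \cite{BT}.

Balan, Tsoukanis and Wellershoff \cite{BTW} proved that such a map is bi-Lipschitz as soon as it separates orbits. From Kirszbraun's theorem, they deduced that $\loss(\gamma,f) \leq 1$ when $Z$ is a Hilbert space. For more general $Z$, they obtain a readout that is continuous, with no Lipschitz bound. Later work estimates or optimises the distortion of $\gamma$ \cite{CIMW,DWT} and derives approximation rates for bi-Lipschitz models \cite{SHL}.

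For a general Banach space $Z$, the extension theorem of Lee and Naor \cite{LN} bounds the loss by $O(\sqrt{D})$. One may also try to extend the inverse of $\gamma$. Balan and Zou \cite{BZ} do so for phase retrieval with loss at most $4 + 3\sqrt{2}$. For unordered tuples, \cite[Theorem~1.7]{DS} does so with a constant that depends on $D$; see also \cite{Kov} for symmetric products of absolute Lipschitz retracts. We know of no earlier bound for general finite groups that is independent of the dimensions, and of no earlier example in which the loss is unbounded.

\subsection{Results}

Our main result is that the factorisation theorem of \cite{BTW} does not survive the passage from $\ell_2$ to $\ell_p$ for any finite $p > 2$. Write
\begin{equation*}
    \theta_p := \left( \frac{4p^2}{p-2} + 8 \right)^{-1}, \qquad \text{so that } \theta_4 = \frac{1}{40}.
\end{equation*}

\begin{theorem}[Main result]\label{thm:main}
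    Let $2 < p < \infty$ and $0 < \theta < \theta_p$. For every sufficiently large $M$, there exist an abelian group of order at most $M$ acting orthogonally on a space $V$ of dimension at most $\log M$, an orbit separating sorting based embedding $\gamma$ of $V$, and an invariant Lipschitz map $f : V \to \ell_p$ such that
    \begin{equation*}
        \loss(\gamma,f) \geq (\log M)^\theta.
    \end{equation*}
\end{theorem}

A power of $\log M$ is also the most that can be lost.

\begin{theorem}\label{thm:upper}
    There is an absolute constant $C$ with the following property. Let $G$ have order $M$, let $\gamma : V \to \bbR^D$ be invariant and bi-Lipschitz, and let $f$ be an invariant Lipschitz map from $V$ to a Banach space $Z$. Then, $f = g \circ \gamma$ for some $g : \bbR^D \to Z$ with
    \begin{equation*}
        \Lip(g) \leq C \sqrt{\log 2M} \cdot \frac{\Lip(f)}{c}.
    \end{equation*}
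\end{theorem}

Let $L_Z(M)$ denote the supremum of $\loss(\gamma,f)$ over all actions of groups of order at most $M$, all orbit separating sorting based embeddings and all $Z$-valued $f$. Lipschitz maps on subsets of Hilbert space extend with a constant depending only on $p$ if the target is $\ell_p$ with $1 < p \leq 2$ \cite{Ball}, and they extend coordinate by coordinate if the target is $\ell_\infty$. Together with the two theorems, this gives a dichotomy.

\begin{corollary}
    If $1 < p \leq 2$ or $p = \infty$, then $L_{\ell_p}(M)$ is bounded. If $2 < p < \infty$, then $L_{\ell_p}(M) = (\log M)^{\Theta(1)}$ as $M \to \infty$, with implied constants depending on $p$.
\end{corollary}

\begin{remark}
    We do not determine the optimal exponent; for $\ell_4$, our bounds are $1/40$ and $1/2$. Moreover, the embedding in Theorem~\ref{thm:main} is built for the purpose and uses a very large number of windows. The theorem makes no claim about generic $\alpha$ and $\Phi$.
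\end{remark}

Naor \cite{Naor} showed that Lipschitz maps from subsets of Hilbert space to $L_p$, $2 < p < \infty$, need not extend, and the last step of our proof is a discrete variant of his example. That example cannot be used directly because $f$ has to be Lipschitz on \emph{all} of $V$. We need a map that extends well over an orbit space but badly over Euclidean space.

The orbit space will be modelled on a flat torus. It is known that flat tori \cite{KN} and Wasserstein spaces \cite{ANN} can be far from Euclidean; the latter contain almost isometric copies of the square root of every finite metric. What we need in addition is economy. Our main tool, Lemma~\ref{lem:lattice}, reproduces the large-scale geometry of $\ell_\infty^m$, up to a square root and over a prescribed range of scales, in a lattice whose dimension is only \emph{polynomial} in $m$ and in that range. This is what leads to a power of $\log M$.

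\subsection{Examples}

\begin{example}[Reflection groups]
    If $G$ is generated by reflections, then $\dist$ agrees with the Euclidean distance on a closed chamber. So, $\gamma$ has a $c^{-1}$-Lipschitz inverse with values in that chamber. Extending the inverse by Kirszbraun's theorem and composing with $f$ gives $\loss(\gamma,f) \leq 1$ for every $Z$. Theorem~\ref{thm:main} therefore depends on the group action as well as on the target.
\end{example}

\begin{example}[Permutation invariant representations]
    Let $S_m$ permute the rows of matrices in $\bbR^{m \times n}$. By Theorem~\ref{thm:upper}, the orbit separating embeddings of \cite{BHS,DG} have loss $O(\sqrt{m \log m})$ for every Banach space, however large the feature dimension $n$ is. Since $D \geq mn$, the bound from \cite{LN} is of order at least $\sqrt{mn}$.
\end{example}

\section{Banach space valued maps factor through sorting based embeddings}

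This section contains the proof of Theorem~\ref{thm:upper}. We replace each orbit by a probability measure near it, extend this family of measures to $\bbR^D$, and integrate $f$ against the result. The extension is provided by the following case of \cite[Theorem~A]{LS}.

\begin{theorem}[Lang--Schroeder extension theorem]\label{thm:LS}
    Every $1$-Lipschitz map from a subset of $\bbR^D$ to a complete $\mathrm{CAT}(0)$ space has a $1$-Lipschitz extension to $\bbR^D$.
\end{theorem}

As in Hellinger--Kantorovich transport \cite{LMS}, we encode a weighted point as a point of a cone. Let $\calC$ be $[0,\infty) \times V$, with $\lbrace 0 \rbrace \times V$ collapsed to an apex, and with the metric
\begin{equation*}
    d_\calC((a,x),(b,y))^2 := (a-b)^2 + 4ab \sin^2(\vartheta/2), \qquad \vartheta := \min \lbrace \norm{x-y}, \pi \rbrace.
\end{equation*}
Since $V$ is complete and $\mathrm{CAT}(1)$, the cone $\calC$ is complete and $\mathrm{CAT}(0)$ \cite[I.5.9 and II.3.14]{BH}. The same then holds for the space $L^2(V;\calC)$ of measurable maps whose distance to the apex is square integrable for Lebesgue measure \cite[Proposition~3.10]{Sturm}.

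If $\psi : V \to Z$ is $1$-Lipschitz and bounded in norm by one, then
\begin{equation}\label{eq:cone}
    \norm{a^2 \psi(x) - b^2 \psi(y)} \leq \abs{a^2 - b^2} + ab \vartheta \leq 2(a+b) \, d_\calC((a,x),(b,y)),
\end{equation}
because $\sqrt{ab} \, \vartheta \leq \frac{\pi}{2} d_\calC$ and $\sqrt{ab} \leq (a+b)/2$.

\begin{lemma}\label{lem:posterior}
    There exist a number $K$ with $1 \leq K = O(\sqrt{\log 2M})$ and, for every $v \in V$, a probability density $\varrho_v$ on $V$ and a map $T_v : V \to V$ such that
    \begin{enumerate}
        \item $\int \dist(T_v(\xi),v) \varrho_v(\xi) \dd \xi \leq K/2$;
        \item the map $\Psi : V \to L^2(V;\calC)$, $\Psi(v) := (\sqrt{\varrho_v}, T_v/K)$, is $1$-Lipschitz with respect to $\dist$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Let $\sigma$ be uniform on $G$, let $\zeta$ be an independent standard Gaussian vector in $V$ with density $\varphi$, and put $\xi := \sigma v + \zeta$. We take $\varrho_v$ to be the density of $\xi$ and $T_v(\xi) := \bbE[\sigma v \mid \xi]$; that is,
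    \begin{equation*}
        \varrho_v(\xi) = \frac{1}{M} \sum_{\tau \in G} \varphi(\xi - \tau v), \qquad T_v(\xi) = \frac{\sum_{\tau \in G} \varphi(\xi - \tau v) \, \tau v}{\sum_{\tau \in G} \varphi(\xi - \tau v)}.
    \end{equation*}
    Both are smooth and invariant in $v$.

    Let $\widehat v$ be a point of the orbit of $v$ closest to $\xi$, chosen as a measurable function of $\xi$. From $\norm{\xi - \widehat v} \leq \norm{\zeta}$, we get $\norm{\widehat v - \sigma v}^2 \leq 2 \langle \zeta, \widehat v - \sigma v \rangle$. Conditionally on $\sigma$, the quantity $\norm{\widehat v - \sigma v}$ is thus at most twice the largest modulus of $M$ standard normal variables. Since $T_v(\xi) - \widehat v = \bbE[\sigma v - \widehat v \mid \xi]$, it follows that
    \begin{equation*}
        \norm{\sigma v - T_v(\xi)}_{L^4} \leq 2 \norm{\sigma v - \widehat v}_{L^4} \leq K_0,
    \end{equation*}
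    where $K_0$ is an absolute multiple of $\sqrt{\log 2M}$. With $K := 2 + 4K_0$, this gives item~1.

    Next, we differentiate in $v$ along a unit vector $h$. The variable $\eta := \langle \zeta, \sigma h \rangle$ is standard normal, and
    \begin{equation*}
        \partial_h \varrho_v(\xi) = \varrho_v(\xi) \, \bbE[\eta \mid \xi], \qquad \partial_h T_v(\xi) = \bbE[\sigma h + \eta (\sigma v - T_v(\xi)) \mid \xi].
    \end{equation*}
    By the inequalities of Jensen and H\"older, $\norm{\partial_h T_v(\xi)}_{L^2} \leq 1 + 3^{1/4} K_0 \leq K/2$. Therefore,
    \begin{equation*}
        \int \left( (\partial_h \sqrt{\varrho_v})^2 + K^{-2} \varrho_v \norm{\partial_h T_v}^2 \right) \dd \xi \leq \frac14 + \frac14 \leq 1.
    \end{equation*}
    A smooth curve $(a,x)$ in $\calC$ has speed at most $(\dot a^2 + a^2 \norm{\dot x}^2)^{1/2}$. Integrating along segments in $V$ and using Cauchy--Schwarz and Fubini, we find that $\Psi$ is $1$-Lipschitz for the norm of $V$. Since $\Psi$ is invariant, item~2 follows.
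\end{proof}

We first solve the extension problem approximately, at a single scale.

\begin{lemma}\label{lem:scale}
    Let $S \subseteq \bbR^D$ be closed and non-empty, and let $u : S \to V$ satisfy $\dist(u(s),u(s')) \leq \norm{s-s'}_2$. Let $f : V \to Z$ be invariant and $1$-Lipschitz. For $r > 0$, let $U_r$ be the closed $r$-neighbourhood of $S$. Then, there is a $416K$-Lipschitz map $g_r : U_r \to Z$ such that
    \begin{equation}\label{eq:approx}
        \norm{g_r(z) - f(u(s))} \leq 96 K r + \norm{z-s}_2, \qquad z \in U_r, \ s \in S.
    \end{equation}
\end{lemma}

\begin{proof}
    Dilating $\bbR^D$, $V$ and $Z$ by a common factor, we may assume that $r = 1/48$. By Theorem~\ref{thm:LS}, $\Psi \circ u$ extends to a $1$-Lipschitz map $z \mapsto (a_z,x_z) \in L^2(V;\calC)$. Let $\mu_z$ be the push-forward of $a_z^2 \dd \xi$ under $K x_z$. For $z \in U_r$, we have $\norm{a_z}_{L^2} \leq 2$, so $\mu_z$ has mass at most $4$. If $\psi$ is bounded in norm by $B$ and $(B/K)$-Lipschitz, then inequality~\eqref{eq:cone} and Cauchy--Schwarz give
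    \begin{equation}\label{eq:test}
        \norm*{\int \psi \dd \mu_z - \int \psi \dd \mu_{z'}} \leq 8B \norm{z-z'}_2, \qquad z,z' \in U_r.
    \end{equation}

    To discard mass that lies far away, we introduce
    \begin{equation*}
        \chi_z(v) := \sup_{s \in S} \left( 1 - \norm{z-s}_2 - \frac{\dist(v,u(s))}{K} \right)_+, \qquad m(z) := \int \chi_z \dd \mu_z.
    \end{equation*}
    The cut-off takes values in $[0,1]$, is $1$-Lipschitz in $z$ and is $K^{-1}$-Lipschitz in $v$. Hence, $m$ is $12$-Lipschitz on $U_r$. Item~1 of Lemma~\ref{lem:posterior} shows that $m \geq 1/2$ on $S$, and so $m \geq 1/4$ on $U_r$. Define
    \begin{equation*}
        g_r(z) := \frac{1}{m(z)} \int \chi_z f \dd \mu_z.
    \end{equation*}
    If $\chi_z(v) > 0$, then $\dist(v,u(s)) \leq K + 1 + \norm{z-s}_2$ for every $s \in S$. This implies inequality~\eqref{eq:approx}.

    Now, let $z,z' \in U_r$, put $\delta := \norm{z-z'}_2$, and pick $s \in S$ with $\norm{z-s}_2 \leq 1$. If $\delta > 1$, then inequality~\eqref{eq:approx} gives $\norm{g_r(z) - g_r(z')} \leq 7K\delta$. If $\delta \leq 1$, we subtract a constant from $f$ to arrange that $f(u(s)) = 0$. Then, $\norm{f} \leq 4K$ wherever $\chi_z$ or $\chi_{z'}$ is positive, and $\chi_z f$ is $5$-Lipschitz. Inequality~\eqref{eq:test} with $B = 5K$ yields
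    \begin{equation*}
        \norm*{\int \chi_z f \dd \mu_z - \int \chi_{z'} f \dd \mu_{z'}} \leq 40K\delta + 16K\delta.
    \end{equation*}
    Consequently, $\norm{g_r(z) - g_r(z')} \leq 4 (56K\delta + 4K \cdot 12\delta) = 416K\delta$.
\end{proof}

It remains to interpolate between the scales.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
    We may assume that $c = \Lip(f) = 1$. The set $S := \gamma(V)$ is closed. Choose $u : S \to V$ with $\gamma \circ u = \mathrm{id}$. By inequality~\eqref{eq:lower}, Lemma~\ref{lem:scale} applies and $f \circ u \circ \gamma = f$.

    Let $\rho(z)$ be the distance from $z$ to $S$. Put $g := f \circ u$ on $S$ and, on the shell $\lbrace 2^j \leq \rho \leq 2^{j+1} \rbrace$, $j \in \bbZ$, put
    \begin{equation*}
        g := (2 - 2^{-j} \rho) \, g_{2^{j+1}} + (2^{-j} \rho - 1) \, g_{2^{j+2}}.
    \end{equation*}
    The definitions agree where two shells meet. By inequality~\eqref{eq:approx}, the two maps being combined differ by $O(K2^j)$ on the shell, so $g$ is $O(K)$-Lipschitz there. The same inequality gives $\norm{g(z) - g(s)} = O(K) \norm{z-s}_2$ for all $z \in \bbR^D$ and $s \in S$.

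    Finally, let $0 < \rho(z) \leq \rho(z')$. We subdivide the segment from $z$ to $z'$ at the first points where $\rho$ reaches each power of two between $\rho(z)$ and $\rho(z')$. Consecutive points lie in a common shell, and summing shows that $\norm{g(z) - g(z')} = O(K) \norm{z-z'}_2$.
\end{proof}

\section{Preliminaries for the proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

\subsection{A lattice spanned by graphs of polynomials}

Let $q \geq m$ be a prime and fix distinct $a_1,\dots,a_m \in \bbF_q$. Let $E := \bbR^{\bbF_q \times \bbF_q}$, and define a Euclidean norm on $E$ and a linear map $\lambda : E \to \bbR^m$ by
\begin{equation*}
    \norm{x}_E^2 := \frac{1}{q} \sum_{a,y \in \bbF_q} x(a,y)^2, \qquad \lambda(x) := (x(a_i,1))_{i=1}^m.
\end{equation*}
For $b \in \lbrace 0,1 \rbrace^m$, let $P_b$ be the polynomial over $\bbF_q$ of degree less than $m$ with $P_b(a_i) = b_i$, and let $w_b \in E$ be the indicator function of its graph. Then,
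\begin{equation}\label{eq:generators}
    \norm{w_b}_E = 1, \qquad \lambda(w_b) = b.
\end{equation}
Let $\Gamma$ be the lattice generated by the $w_b$ together with $q \bbZ^{\bbF_q \times \bbF_q}$.

The map $\lambda : E \to \ell_\infty^m$ has norm $\sqrt q$. The next lemma shows that it is far smaller on short vectors of $\Gamma$. Indicators of polynomial graphs are familiar from \cite{DeVore}, and symmetric functions are used to bound short vectors of Reed--Solomon type codes and lattices in \cite{BP,RS}.

\begin{lemma}\label{lem:lattice}
    Let $r \geq 1$ and $q \geq 2m(2r^2+1)^2$. Then, every $w \in \Gamma$ with $\norm{w}_E \leq r$ satisfies
    \begin{equation*}
        \norm{\lambda(w)}_\infty \leq 2 \norm{w}_E^2.
    \end{equation*}
\end{lemma}

\begin{proof}
    Put $s := \lfloor 2 \norm{w}_E^2 \rfloor$ and note that $2s+1 < q$. For $a \in \bbF_q$, consider the formal power series over $\bbF_q$ and the determinant
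    \begin{equation*}
        F_a(z) := \prod_{y \in \bbF_q} (1+yz)^{w(a,y)} =: \sum_{j \geq 0} e_j(a) z^j, \qquad \Delta(a) := \det \left( e_{s+1+i-j}(a) \right)_{i,j=0}^s.
    \end{equation*}

    We claim that $\Delta$ vanishes on all of $\bbF_q$. Write $w \equiv \sum_b \mu_b w_b \pmod q$ with integers $\mu_b \geq 0$. Since $(1+yz)^q \equiv 1 \pmod{z^q}$, we have
    \begin{equation}\label{eq:series}
        F_a(z) \equiv \prod_b (1 + P_b(a) z)^{\mu_b} \pmod{z^q}.
    \end{equation}
    So, for $j < q$, the function $e_j$ is a polynomial in $a$ of degree at most $j(m-1)$. Hence, $\Delta$ is a polynomial of degree at most $(s+1)^2 (m-1) < q/2$.

    By Markov's inequality, more than $q/2$ elements $a$ satisfy $\sum_y w(a,y)^2 \leq s$. As the entries of $w$ are integers, these $a$ also satisfy $\sum_y \abs{w(a,y)} \leq s$. Thus, $F_a = A/B$ for polynomials $A,B$ of degree at most $s$ with $B(0) = 1$. The coefficients of $z^{s+1},\dots,z^{2s+1}$ in $B F_a$ vanish, which says that the coefficient vector of $B$ lies in the kernel of the matrix defining $\Delta(a)$. So, $\Delta$ has more than $q/2$ zeros, and the claim follows.

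    Now, fix $k \in \lbrace 1,\dots,m \rbrace$ and put $\ell := w(a_k,1)$. Since $P_b(a_k) \in \lbrace 0,1 \rbrace$, equation~\eqref{eq:series} gives $F_{a_k}(z) \equiv (1+z)^\ell \pmod{z^q}$. Therefore, $q$ divides the integer
    \begin{equation*}
        \det \left( \binom{\ell}{s+1+i-j} \right)_{i,j=0}^s = \prod_{i,j=0}^s \frac{\ell + j - i}{i+j+1}.
    \end{equation*}
    For positive $\ell$, both sides equal the Schur function of the square partition of side $s+1$ evaluated at $\ell$ ones, by the dual Jacobi--Trudi identity and the hook-content formula \cite[Corollaries~7.16.2 and 7.21.4]{Stanley}. Being polynomials in $\ell$, they agree for all integers $\ell$.

    It follows that $\ell \equiv \ell' \pmod q$ for some $\ell'$ with $\abs{\ell'} \leq s$. Since $q \geq 18r^2$, we have $\abs{\ell} + s \leq \sqrt{q} \, r + 2r^2 < q$. So, $\ell = \ell'$.
\end{proof}

This allows us to extend $\lambda|_\Gamma$ to a neighbourhood of $\Gamma$ with a small Lipschitz constant, by a localised form of McShane's formula. Let $\delta(x) := \min_{w \in \Gamma} \norm{x-w}_E$.

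\begin{lemma}\label{lem:theta}
    Let $R \geq 1$, $q \geq 2m(50R^2+1)^2$ and $\Omega := \lbrace x \in E \mid \delta(x) < R \rbrace$. There is a map $\Theta : \Omega \to \bbR^m$ such that
    \begin{enumerate}
        \item $\Theta(0) = 0$ and $\Theta(x+w) = \Theta(x) + \lambda(w)$ for $x \in \Omega$, $w \in \Gamma$;
        \item $\norm{\Theta(x) - \Theta(x')}_\infty \leq 20R \norm{x-x'}_E$ for $x,x' \in \Omega$ with $\norm{x-x'}_E \leq R$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Define
    \begin{equation*}
        \Theta_i(x) := \min \lbrace \lambda_i(w) + 20R \norm{x-w}_E \mid w \in \Gamma, \ \norm{x-w}_E \leq 4R \rbrace.
    \end{equation*}
    The translation rule in item~1 is immediate. Let $w_0 \in \Gamma$ be closest to $x$. Every competitor $w$ has $\norm{w-w_0}_E \leq 5R$, so Lemma~\ref{lem:lattice} with $r = 5R$ gives
    \begin{equation*}
        \lambda_i(w) \geq \lambda_i(w_0) - 10R \left( \norm{x-w}_E + \delta(x) \right).
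    \end{equation*}
    Comparing with the competitor $w_0$, we see that a minimiser satisfies $\norm{x-w}_E \leq 3\delta(x)$. In particular, $\Theta(0) = 0$. Moreover, if $\norm{x-x'}_E \leq R$, then a minimiser for $x$ is a competitor for $x'$ and vice versa, which proves item~2.
\end{proof}

\subsection{From the lattice to a group action}

To pass from $\ell_\infty$ to $\ell_p$, we use a theorem of Johnson and Schechtman \cite{JS}: for $1 < p' < 2$ and $n \in \bbN$, there is a linear map $J : \ell_{p'}^n \to \ell_1^{m_0}$ with $\norm{y}_{p'} \leq \norm{Jy}_1 \leq 2 \norm{y}_{p'}$, where $m_0/n$ is bounded in terms of $p'$. From now on, $2 < p < \infty$, and $C_p$ denotes constants that depend only on $p$.

\begin{lemma}\label{lem:quotient}
    For $n \geq 2$, there exist $m \leq C_p n \log n$ and a matrix $Q \in \frac{1}{2mn} \bbZ^{n \times m}$ such that
    \begin{enumerate}
        \item $\norm{Qt}_p \leq 3 \norm{t}_\infty$ for $t \in \bbR^m$;
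        \item if $\norm{y}_p \leq 1$, then $\norm{y - Q(b-b')}_2 \leq 1$ for some $b,b' \in \lbrace 0,1 \rbrace^m$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Let $p'$ be conjugate to $p$. The adjoint $J^\top : \ell_\infty^{m_0} \to \ell_p^n$ has norm at most $2$ and, by the Hahn--Banach theorem, the image of $[-1,1]^{m_0}$ contains the unit ball. Put $k := \lceil \log_2 4n \rceil$, $m := k m_0$ and
    \begin{equation*}
        Q_0(t_1,\dots,t_k) := J^\top \sum_{l=1}^k 2^{-l} t_l, \qquad t_l \in \bbR^{m_0}.
    \end{equation*}
    This map also has norm at most $2$. Truncating binary expansions, we find for every $y$ in the unit ball a $t \in \lbrace -1,0,1 \rbrace^m$ with $\norm{y - Q_0 t}_p \leq 1/(2n)$, and thus with $\norm{y - Q_0 t}_2 \leq 1/2$. Obtain $Q$ by rounding the entries of $Q_0$ to multiples of $1/(2mn)$. Then, $\norm{(Q-Q_0)t}_1 \leq \norm{t}_\infty/2$, and both items follow.
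\end{proof}

The next proposition sends a ball of radius $R^2$ in $\ell_p^n$ into an orbit space and recovers it by a globally defined map whose Lipschitz constant is only of order $R$.

\begin{proposition}\label{prop:action}
    Let $n \geq 2$ and $R \in \bbN$. There exist a finite abelian group $G$ acting orthogonally on a space $V$, a map $u : \bbR^n \to V$ and an invariant map $f : V \to \ell_p^n$ such that
    \begin{enumerate}
        \item $\log \abs{G}$ and $\dim V$ are at most $C_p n^2 R^8 \log^3(nR)$;
        \item $\dist(u(y),u(y')) \leq 3 (1 + \norm{y-y'}_p)$ for $y,y' \in \bbR^n$;
        \item $\Lip(f) \leq 250R$, and $f(u(y)) = y$ whenever $\norm{y}_p \leq R^2$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    Take $m$ and $Q$ from Lemma~\ref{lem:quotient}, a prime $q$ between $2m(50R^2+1)^2$ and twice that number, and $\Theta$ from Lemma~\ref{lem:theta}.

    \emph{Step 1: a flat torus.} In the Euclidean space $W := E \oplus \bbR^n$, consider the lattice
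    \begin{equation*}
        \Lambda := \lbrace (w, 4R^2 z - Q \lambda(w)) \mid w \in \Gamma, \ z \in \bbZ^n \rbrace.
    \end{equation*}
    Let $\norm{y}_p \leq 1$, take $b,b'$ from Lemma~\ref{lem:quotient} and put $w := w_b - w_{b'}$. By equation~\eqref{eq:generators}, the point $(0,y)$ is congruent modulo $\Lambda$ to $(w, y - Q(b-b'))$, which has norm at most $3$. The distance to $\Lambda$ is subadditive, so
    \begin{equation}\label{eq:short}
        \min_{\ell \in \Lambda} \norm{(0,y) - \ell}_W \leq 3 \lceil \norm{y}_p \rceil, \qquad y \in \bbR^n.
    \end{equation}

    \emph{Step 2: a periodic map.} Let $\Xi : \ell_p^n \to \ell_p^n$ first apply to each coordinate the triangle wave of period $4R^2$ that is the identity on $[-R^2,R^2]$, and then retract radially onto the ball of radius $R^2$. This map is $2$-Lipschitz and $4R^2\bbZ^n$-periodic, and it fixes that ball pointwise. Define $f_0 : W \to \ell_p^n$ by
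    \begin{equation*}
        f_0(x,y) := \left( 1 - \frac{2\delta(x)}{R} \right)_+ \Xi(y + Q \Theta(x))
    \end{equation*}
    for $x \in \Omega$, and by zero otherwise. By item~1 of Lemma~\ref{lem:theta}, $f_0$ is $\Lambda$-periodic and $f_0(0,y) = y$ for $\norm{y}_p \leq R^2$. It is bounded in norm by $R^2$ and vanishes where $\delta(x) \geq R/2$. On $\Omega \times \bbR^n$, its local Lipschitz constant is at most
    \begin{equation*}
        \frac{2}{R} \cdot R^2 + 2 (1 + 3 \cdot 20R) \leq 124R,
    \end{equation*}
    where we used $\norm{\cdot}_p \leq \norm{\cdot}_2$. As $W$ is convex, $\Lip(f_0) \leq 124R$.

    \emph{Step 3: a linear action.} Let $k := q^2 + n$ and $P := 8qmnR^2$, and identify $W$ with $\bbR^k$ through its standard coordinates. If $w \in P \bbZ^{q^2}$, then $w \in \Gamma$ and $Q\lambda(w) \in 4R^2 \bbZ^n$. Hence,
    \begin{equation*}
        P \bbZ^k \subseteq \Lambda \subseteq \frac{1}{2mn} \bbZ^k.
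    \end{equation*}
    The group $G := \Lambda / P\bbZ^k$ has order at most $(2mnP)^k$. We let $\ell \in \Lambda$ act on $V := \bbC^k \cong \bbR^{2k}$ by multiplying the $j$-th coordinate by $e^{2\pi \mathrm{i} \ell_j/P}$. Item~1 follows from the bounds on $m$ and $q$.

    Put $r_j := P/(2\pi\sqrt q)$ for the coordinates of $E$ and $r_j := P/(2\pi)$ for the others, and note that $r_j \geq 2R$. The map
    \begin{equation*}
        \iota : W \to V, \qquad \iota(t) := (r_j e^{2\pi \mathrm{i} t_j/P})_{j=1}^k,
    \end{equation*}
    preserves lengths of curves and turns translation by $\Lambda$ into the action of $G$. So, item~2 for $u(y) := \iota(0,y)$ follows from inequality~\eqref{eq:short}.

    Finally, let $\rho(v) := (\sum_j (\abs{v_j} - r_j)^2)^{1/2}$, which is invariant and $1$-Lipschitz. Where $\rho < R$, we have $\abs{v_j} > r_j/2$, so the angular coordinates $t(v) := (\frac{P}{2\pi} \arg v_j)_j \in W / P\bbZ^k$ are locally $2$-Lipschitz. Define
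    \begin{equation*}
        f(v) := \left( 1 - \frac{2\rho(v)}{R} \right)_+ f_0(t(v))
    \end{equation*}
    there, and $f(v) := 0$ elsewhere. This map is invariant and satisfies $f \circ \iota = f_0$. As in Step~2, $\Lip(f) \leq 2R + 2 \cdot 124R = 250R$.
\end{proof}

\subsection{Sorting based embeddings with prescribed values}

The last ingredient uses the freedom in the linear map $\alpha$. After adding two dimensions and doubling the group, any non-contracting placement of finitely many orbits is realised, up to a translation and a bounded error, by a sorting based embedding. The pigeonhole argument in the proof is modelled on \cite{BHS}.

\begin{proposition}\label{prop:prescribe}
    Let $v_1,\dots,v_k \in V$ and $y_1,\dots,y_k \in \bbR^r$ satisfy $\dist(v_i,v_j) \leq \norm{y_i - y_j}_2$. Let $G \times \lbrace \pm 1 \rbrace$ act on $V \oplus \bbR^2$ factor by factor. Then, there exist a sorting based embedding $\gamma : V \oplus \bbR^2 \to \bbR^D$ with lower Lipschitz constant $c \geq 1/2$, points $t_1,\dots,t_k \in \bbR^2$ and a vector $y_\ast \in \bbR^{D-r}$ such that
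    \begin{equation*}
        \norm{\gamma(v_j,t_j) - (y_j,y_\ast)}_2 \leq 1, \qquad j = 1,\dots,k.
    \end{equation*}
\end{proposition}

\begin{proof}
    Write $\mu(v,\phi) := \max_{\sigma \in G} \langle \sigma v, \phi \rangle$. For the windows $(\phi,0)$ and $(0,\psi)$, the largest entries of the coorbits of $(v,t)$ are $\mu(v,\phi)$ and $\abs{\langle t, \psi \rangle}$. Any map whose coordinates are linear combinations of such functions is therefore a sorting based embedding.

    \emph{Windows in $V$.} Fix $i$ and $j$, possibly equal. The closed cones
    \begin{equation*}
        \lbrace \phi \in V \mid \mu(v_i,\phi) = \langle \sigma v_i, \phi \rangle, \ \mu(v_j,\phi) = \langle \tau v_j, \phi \rangle \rbrace, \qquad \sigma,\tau \in G,
    \end{equation*}
    cover $V$. Those with non-empty interior have a closed and dense union, so one of them contains $v_i$. For this cone, $\sigma v_i = v_i$, and $v_{ij} := \tau v_j$ satisfies $\norm{v_i - v_{ij}} = \dist(v_i,v_j)$. Choose a set $\Phi_{ij}$ of $\abs{G}^2 d$ windows in the cone, any $d$ of which form a basis of $V$. Let $B(v)$ be the vector of all $\mu(v,\phi)$ with $\phi \in \bigcup_{i,j} \Phi_{ij}$.

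    Given $v,w \in V$, some pair $(\sigma,\tau)$ attains both $\mu(v,\phi)$ and $\mu(w,\phi)$ for $d$ windows $\phi \in \Phi_{ij}$. For $a,a' \geq 0$, the corresponding entries of $B(v) - B(w) - aB(v_i) + a'B(v_j)$ are $\langle \sigma v - \tau w - a v_i + a' v_{ij}, \phi \rangle$. Only finitely many bases occur, so there is a constant $A$, independent of $v,w,a,a',i,j$, such that
    \begin{equation}\label{eq:secant}
        \dist(v,w) \leq \norm{a v_i - a' v_{ij}} + A \norm{B(v) - B(w) - aB(v_i) + a'B(v_j)}_2.
    \end{equation}

    \emph{Windows in $\bbR^2$.} The map $(\xi,\eta) \mapsto (\abs{\xi},\abs{\eta},\abs{\xi+\eta})$ separates the orbits of $\lbrace \pm 1 \rbrace$ and is thus bi-Lipschitz \cite[Theorem~1]{BTW}. Let $\omega$ be a multiple of it with lower Lipschitz constant one. Put $t_j := \epsilon (2j,1)$, where $\epsilon > 0$ is so small that $\norm{\omega(t_j)}_2 \leq 1$ for all $j$, and define
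    \begin{align*}
        h_j(\xi,\eta) :={}& \frac{\abs{\xi - (2j-1)\eta} + \abs{\xi - (2j+1)\eta} - 2\abs{\xi - 2j\eta}}{2\epsilon} \\
        ={}& \frac{(\abs{\eta} - \abs{\xi - 2j\eta})_+}{\epsilon}.
    \end{align*}
    These functions are non-negative, at most one of them is non-zero at any point, and $h_j(t_j) = 1$.

    \emph{The embedding.} Let $L \geq A$ exceed all $\norm{v_j} + \norm{y_j}_2$, and set
    \begin{equation*}
        \gamma(v,t) := \Bigg( \sum_j h_j(t) y_j, \ L \sum_j h_j(t), \ L \Big( B(v) - \sum_j h_j(t) B(v_j) \Big), \ \omega(t) \Bigg).
    \end{equation*}
    Then, $\gamma(v_j,t_j) = (y_j,L,0,\omega(t_j))$, so we may take $y_\ast := (L,0,0)$.

    Let $\Delta_1,\dots,\Delta_4$ be the norms of the four blocks of $\gamma(v,t) - \gamma(w,t')$. Choose $i$ and $j$ such that all $h_l(t)$ except possibly $a := h_i(t)$, and all $h_l(t')$ except possibly $a' := h_j(t')$, vanish. Then, $\Delta_1 = \norm{a y_i - a' y_j}_2$ and $\Delta_2 = L \abs{a-a'}$, whence
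    \begin{equation*}
        \norm{a v_i - a' v_{ij}} \leq a \norm{y_i - y_j}_2 + \abs{a-a'} \norm{v_j} \leq \Delta_1 + \Delta_2.
    \end{equation*}
    Inequality~\eqref{eq:secant} now gives $\dist(v,w) \leq \Delta_1 + \Delta_2 + \Delta_3$, while $\dist(t,t') \leq \Delta_4$. Altogether,
    \begin{equation*}
        \dist((v,t),(w,t')) \leq \Delta_1 + \Delta_2 + \Delta_3 + \Delta_4 \leq 2 \norm{\gamma(v,t) - \gamma(w,t')}_2. \qedhere
    \end{equation*}
\end{proof}

\section{The proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

We apply the two propositions to the vertices of a cube. Their features will lie at a bounded distance from a much smaller Euclidean cube, and we test the readout on the vertices of the latter.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Set
    \begin{equation*}
        R := \lceil 8000 (\log M)^\theta \rceil, \qquad n := \lceil R^{2p^2/(p-2)} \rceil, \qquad \epsilon := R^2 n^{-1/p}.
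    \end{equation*}
    Then, $\epsilon \leq R^{-4/(p-2)}$, or equivalently
    \begin{equation}\label{eq:epsilon}
        \epsilon^{p/2} \leq \epsilon R^{-2}.
    \end{equation}
    Take $G$, $V$, $u$ and $f$ from Proposition~\ref{prop:action}. For $x \in X := \lbrace \pm 1 \rbrace^n$, put $v_x := u(\epsilon x)$. Since $\norm{\epsilon x}_p = R^2$, we have $f(v_x) = \epsilon x$.

    If $x,x' \in X$ differ in $j$ coordinates, then
    \begin{equation*}
        \norm{\epsilon x - \epsilon x'}_p = 2 (\epsilon^p j)^{1/p} \leq 2 + 2 (\epsilon^p j)^{1/2} = 2 + \epsilon^{p/2} \norm{x-x'}_2.
    \end{equation*}
    Let $(e_x)_{x \in X}$ be the standard basis of $\bbR^X$ and put $y_x := (5\epsilon^{p/2} x, 10 e_x) \in \bbR^n \oplus \bbR^X$. For $x \neq x'$, item~2 of Proposition~\ref{prop:action} gives
    \begin{equation*}
        \dist(v_x,v_{x'})^2 \leq \left( 9 + 3\epsilon^{p/2} \norm{x-x'}_2 \right)^2 \leq 200 + 25 \epsilon^p \norm{x-x'}_2^2 = \norm{y_x - y_{x'}}_2^2.
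    \end{equation*}
    So, Proposition~\ref{prop:prescribe} provides a sorting based embedding $\gamma$ of $V \oplus \bbR^2$ with $c \geq 1/2$, together with points $t_x$ and a vector $y_\ast$. In particular, $\gamma$ separates orbits. We regard $f$ as an invariant map $V \oplus \bbR^2 \to \ell_p$ that ignores the second summand.

    Now, let $g : \bbR^D \to \ell_p$ be a Lipschitz map with $f = g \circ \gamma$, and define
    \begin{equation*}
        h(x) := g(5\epsilon^{p/2} x, 0, y_\ast), \qquad x \in X.
    \end{equation*}
    The argument of $g$ is within distance $11$ of $\gamma(v_x,t_x)$, where $g$ takes the value $\epsilon x$. Hence, $\norm{h(x) - \epsilon x}_p \leq 11 \Lip(g)$, and H\"older's inequality yields
    \begin{equation}\label{eq:correlation}
        \frac{1}{n} \sum_{i=1}^n x_i h_i(x) \geq \epsilon - 11 n^{-1/p} \Lip(g) = \epsilon - 11 \epsilon R^{-2} \Lip(g).
    \end{equation}
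    On the other hand, let $x$ be uniform on $X$, and let $x^{(i)}$ be $x$ with its $i$-th sign reversed. Reversing a sign moves the argument of $g$ by $10\epsilon^{p/2}$. By inequality~\eqref{eq:epsilon},
    \begin{equation}\label{eq:edge}
        \bbE [x_i h_i(x)] = \frac12 \bbE \left[ x_i \left( h_i(x) - h_i(x^{(i)}) \right) \right] \leq 5 \epsilon R^{-2} \Lip(g).
    \end{equation}
    Averaging inequality~\eqref{eq:correlation} over $x$ and comparing with inequality~\eqref{eq:edge}, we obtain $\Lip(g) \geq R^2/16$. Since $\Lip(f)/c \leq 500R$, this proves that
    \begin{equation*}
        \loss(\gamma,f) \geq \frac{R}{8000} \geq (\log M)^\theta.
    \end{equation*}

    It remains to check the size of the example. By item~1 of Proposition~\ref{prop:action}, the dimension of $V \oplus \bbR^2$ and the logarithm of the order of the abelian group $G \times \lbrace \pm 1 \rbrace$ are both at most
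    \begin{equation*}
        C_p R^{4p^2/(p-2) + 8} \log^3 R = C_p R^{1/\theta_p} \log^3 R.
    \end{equation*}
    As $\theta < \theta_p$, this is at most $\log M$ once $M$ is large enough.
\end{proof}

\end{document}
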